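# How Many Optimal Allocations Does Demand Response Have? Tight Smoothed Bounds for Time-Varying Shortages

Claude

*Autonomous unpublished manuscript*

## Abstract

In demand response, the best set of load reductions to request changes with the shortage of electricity. We ask how many different allocations are optimal as the shortage ranges over all values. In the worst case, every allocation is optimal for some shortage. We determine the answer up to a constant factor when the compensation costs are independent with densities at most $\phi$. For $n$ consumers who offer $k$ units each and whose compliance probabilities are bounded away from zero, the largest expected number of optimal allocations is
$$\Theta\big(nk\cdot\min\{\sqrt{\phi nk},\ \phi n\}\big),\qquad 2\le\phi\le nk .$$
It grows as the $3/2$ power of the total capacity until $k$ reaches $\phi n$, and linearly in $k$ afterwards. The published bound on Pareto-optimal knapsack solutions gives only $O(\phi n^2k^2\log(k+1))$. As a consequence, for bounded $k$ the NP-hard allocation problem can be solved exactly, for all shortages at once, in expected time $O(\sqrt\phi\,n^{5/2})$.

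## 1. Introduction

A distributor company (DC) that is short of electricity at peak hours can pay consumers to lower their load. Consumers differ in their price, in the number of units they can give up, and in the *compliance probability* (CP) with which a requested unit is delivered. The DC must balance its payments against a quadratic penalty for missing the shortage. Li et al. (2020) study this problem without payments, Jain & Gujar (2020) add compensation costs, and Singh et al. (2021) allow several units per consumer.

Singh et al. stress that the optimal allocation varies with the shortage. They also replace the quadratic loss by a bounded min-knapsack problem, which is solved again in every round. This paper asks how much the optimum varies. If the DC wants a table holding an exact optimum for every possible shortage, how long is the table? How does its length depend on multi-unit reduction, and does the min-knapsack transformation shorten it?

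With single units and no payments, $n+1$ allocations suffice, because it is optimal to take consumers in order of CP (Li et al., 2020). With payments the table can be exponentially long, as in other parametric integer programs (Carstensen, 1983). Our example of this uses finely tuned costs, so we turn to smoothed analysis (Spielman & Teng, 2004), in the bounded-density form of Beier & Vöcking (2004). The closest earlier result is by Beier et al. (2023). They bound the expected number of Pareto-optimal solutions of a bicriteria problem on $\{0,\dots,k\}^n$ by $O(\phi n^2k^2\log(k+1))$, and for Pareto sets the factor $n^2$ is necessary. Their bound applies to our table (see the note in Section 7.2).

We show that the table is polynomially shorter than this, and we find its order in $n$, $k$ and $\phi$ simultaneously. The proof trades a change in the shortage for a change in one consumer's cost, under which that consumer's allocation is monotone. For large $k$ we add a Diophantine argument, which shows that consumers who are far from both ends of their range permit only tiny changes in the expected reduction. On the random instances of Singh et al., the quadratic loss needs $n^{3/2+o(1)}$ allocations, whereas its min-knapsack replacement needs at least $n^{2-o(1)}$.

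Several tools are borrowed. Varying one cost while fixing the others is the idea behind isolation lemmas (Mulmuley et al., 1987; Beier & Vöcking, 2006). Our square root comes from balancing large steps against small ones, much as edge lengths are balanced against angles for the simplex method (Huiberts et al., 2023; Bach & Huiberts, 2025). Our lower bounds repair a greedy solution using items near the margin, following Lueker (1982). Our algorithm adapts that of Nemhauser & Ullmann (1969).

## 2. Mathematical Model

We use the model of Singh et al. (2021), with money scaled so that the market cost is $C=1$. Consumer $i\in\{1,\dots,n\}$ has an integer capacity $k_i\ge1$, a CP $p_i\in(0,1]$ and a cost $c_i\in[0,1]$ per delivered unit. An *allocation* is an integer vector $x$ with $0\le x_i\le k_i$. Each requested unit is delivered independently with probability $p_i$. Put
$$\mu(x)=\sum_i p_ix_i,\qquad \rho_i=1-p_i+c_i,\qquad a_i=p_i\rho_i .$$
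At shortage $\mathcal E$, the expected squared imbalance plus the expected payment is
$$L_{\mathcal E}(x)=(\mu(x)-\mathcal E)^2+\langle a,x\rangle. \tag{1}$$
The min-knapsack transformation, MinKPDR, instead solves
$$\min_x\ \langle a,x\rangle\quad\text{s.t.}\quad \mu(x)\ge\mathcal E. \tag{2}$$

Let $N$ be the number of allocations that minimize (1) for at least one $\mathcal E\in\mathbb R$. Write $K=\sum_ik_i$, $P=\sum_ik_ip_i$ and $k=\max_ik_i$.

If $c_i=p_i$ for all $i$, then $L_{\mathcal E}(x)=(\mu(x)-\mathcal E+\frac12)^2+\mathcal E-\frac14$, so minimizing (1) contains Subset Sum. If the $p_i$ are also linearly independent over the rationals, every allocation $x$ is the unique optimum at $\mathcal E=\mu(x)+\frac12$.

An instance is *$\phi$-smooth* if the $p_i$ and $k_i$ are fixed arbitrarily, and the $c_i$ are independent random variables on $[0,1]$ with densities at most $\phi$. The densities may differ and may depend on the CPs. Necessarily $\phi\ge1$.

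## 3. Counting Optimal Allocations for Multi Unit Reduction

Our first bound holds for all CPs and capacities. All proofs are in Section 7.

**Theorem 1.** *Every $\phi$-smooth instance satisfies*
$$\mathbb E N\le 1+\sqrt{2\phi\,P(P+1)\sum_i k_i/p_i}.$$
*In particular, if all $p_i\ge p_0$, then $\mathbb EN\le1+2\sqrt{\phi/p_0}\,(nk)^{3/2}$.*

This bound is the same as if every unit belonged to a different consumer. When capacities are large, it matters that the units of one consumer share a single cost.

**Theorem 2.** *Every $\phi$-smooth instance with all $p_i\ge p_0$ satisfies $\mathbb EN\le360\,\phi n^2k/p_0^3$.*

The smaller of the two bounds is tight.

**Theorem 3.** *For each $p_0\in(0,1)$ there is $\beta>0$ with the following property. For all $n\ge8$, $k\ge1$ and $2\le\phi\le nk$, some $\phi$-smooth instance with all $k_i=k$ and all $p_i\ge p_0$ has*
$$\mathbb EN\ge\beta\,nk\min\{\sqrt{\phi nk},\ \phi n\}.$$

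Without a floor on the CPs, the exponent is $2$.

**Proposition 1.** *Every $\phi$-smooth instance has $\mathbb EN\le1+2\phi K(P+1)$. For every even $n$ and every $k$, some $2$-smooth instance with all $k_i=k$ has $\mathbb EN\ge K^2/8$.*

## 4. Hull-DR for Time-Varying Shortages

Minimizing (1) means minimizing $\mu(x)^2+\langle a,x\rangle-2\mathcal E\mu(x)$. The table is therefore the lower convex hull of the points $(\mu(x),\ \mu(x)^2+\langle a,x\rangle)$. Algorithm 1 builds this hull while raising the capacities.

**Algorithm 1** Hull-DR

**Input:** $(p_i,c_i,k_i)$ for $i=1,\dots,n$.
**Output:** A table containing a minimizer of (1) for every $\mathcal E$.

1. Start with the list $\mathcal L=\{(0,0)\}$ of pairs $(\mu,A)$.
2. For $i=1,\dots,n$, set $h=0$ and repeat the following while $h<k_i$.
   - Set $s=\min\{h+1,\ k_i-h\}$.
   - Merge $\mathcal L$ and $\mathcal L+(sp_i,sa_i)$ in order of $\mu$, recording the parent of each entry.
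   - Keep one entry for each vertex of the lower hull of the points $(\mu,\mu^2+A)$.
   - Set $h\leftarrow h+s$.

**Theorem 4.** *Hull-DR is correct on every input. On a $\phi$-smooth instance it uses $O(nB\log(k+1))$ arithmetic operations in expectation, where $B$ is any applicable upper bound on $\mathbb EN$ from Section 3. Afterwards, an optimum for any given shortage can be read off in $O(n\log(k+1))$ operations.*

For single units and fixed $p_0$, the time is $O(\sqrt\phi\,n^{5/2})$. The corresponding bound for enumerating the Pareto set by the Nemhauser–Ullmann algorithm is $O(\phi n^3)$ (Beier et al., 2023).

## 5. Results on Random Instances

We now analyze the distribution of consumers that Singh et al. (2021) simulate.

**Setting:** After scaling by their $C=3$, we have $p_i\sim U[0,1]$, $c_i\sim U[0,\frac13]$ and $k_i\in\{1,\dots,5\}$, all independent. We continue to count over all shortages. Let $\tilde N$ be the smallest size of a table containing an exact solution of (2) for every $\mathcal E\in[0,P]$.

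**Theorem 5.** *In this setting,*
$$\mathbb EN=O(n^{3/2}\sqrt{\log n}),\qquad \mathbb EN=\Omega(n^{3/2}/\log n),\qquad \mathbb E\tilde N=\Omega(n^2/\log^2n).$$

So the exponent $3/2$ also occurs without adversarial CPs. The bound on $\tilde N$ is a direct application of Lueker's method and is included for comparison. It shows that the min-knapsack transformation lengthens the exact table by a factor of at least $n^{1/2-o(1)}$.

## 6. Conclusion

We determined the smoothed number of optimal allocations in multi-unit demand response up to a constant factor, for any fixed floor on the CPs. The count changes its growth law at $k=\phi n$, and it yields an exact algorithm for all shortages at once. We have not optimized the dependence on the floor $p_0$, and a logarithmic gap remains in Theorem 5. It would also be useful to extend the bounds to CPs estimated by a bandit algorithm. Such estimates depend on the costs through earlier decisions, so our theorems do not apply to them directly.

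## 7. Appendix

### 7.1. Proof of Theorem 1

For a pair $(x,y)$ of allocations with $\mu(x)<\mu(y)$, write
$$\delta=\mu(y)-\mu(x),\qquad q_i=|y_i-x_i|.$$
The pair is a *switch at $\mathcal E$* if both allocations minimize $L_{\mathcal E}$. Call $a$ *generic* if distinct allocations have distinct values of $\langle a,\cdot\rangle$, and no three allocations have equal loss at any shortage.

**Lemma 1.** *Almost surely $a$ is generic. For generic $a$ there are exactly $N-1$ switches. They occur at shortages in $(0,P+1)$, and their values of $\delta$ sum to $P$.*

*Proof.* The first condition for genericity excludes finitely many hyperplanes. When it holds, allocations with equal loss have distinct values of $\mu$. Suppose $x,y,z$ have equal loss, with $\mu(y)=\tau\mu(x)+(1-\tau)\mu(z)$ and $0<\tau<1$. Then
$$\langle a,\ y-\tau x-(1-\tau)z\rangle=\tau(1-\tau)(\mu(z)-\mu(x))^2>0.$$
For each triple, this equation defines a hyperplane or the empty set. Hence $a$ is almost surely generic.

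Requesting one more unit changes the loss by
$$L_{\mathcal E}(x+e_i)-L_{\mathcal E}(x)=p_i\big(2(\mu(x)-\mathcal E)+1+c_i\big). \tag{3}$$
So the empty allocation is the unique optimum for $\mathcal E\le0$, and the full allocation is the unique optimum for $\mathcal E\ge P+1$.

As a function of $\mathcal E$, the quantity $L_{\mathcal E}(x)-\mathcal E^2$ is a line of slope $-2\mu(x)$. No three of these lines meet in a point. The optimal allocations are therefore the pieces of their lower envelope, in increasing order of $\mu$, and the switches are the consecutive pairs. □

Fix $i$ and all costs other than $c_i$. Let $J_i(\mathcal E)$ be the set of pairs with $q_i>0$ that form a switch at $\mathcal E$ for some value $c_i\in[0,1]$ making $a$ generic. This set does not depend on the actual value of $c_i$.

**Lemma 2.** *As $(x,y)$ ranges over $J_i(\mathcal E)$, the intervals with endpoints $x_i,y_i$ have disjoint interiors in $[0,k_i]$. Moreover, for every fixed nonnegative function $w$ of pairs,*
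$$\mathbb E\sum_{\text{switches with }q_i>0}w\ \le\ \frac{2\phi}{p_i}\ \mathbb E\int_0^{P+1}\sum_{J_i(\mathcal E)}\frac{w\,\delta}{q_i}\,d\mathcal E. \tag{4}$$

*Proof.* At a fixed shortage, suppose $x$ is optimal for the value $a_i$ and $x'$ is optimal for $a_i'>a_i$. Adding the two optimality inequalities gives $(a_i'-a_i)(x_i'-x_i)\le0$, so $x_i'\le x_i$. Distinct pairs in $J_i(\mathcal E)$ come from distinct values of $a_i$, since a generic $a$ has at most two optima. This proves the first claim.

For the second claim, condition on the other costs. A fixed pair has equal losses exactly at
$$\mathcal E=\frac{\mu(x)+\mu(y)}2+\frac{\langle a,y-x\rangle}{2\delta}.$$
This is an affine function of $a_i$ whose slope has absolute value $q_i/(2\delta)$. It maps the generic values of $a_i$ for which the pair is a switch bijectively onto $\{\mathcal E:(x,y)\in J_i(\mathcal E)\}$. The density of $a_i$ is at most $\phi/p_i$. So the pair is a switch with conditional probability at most
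$$\frac{\phi}{p_i}\cdot\frac{2\delta}{q_i}\int_0^{P+1}\mathbb I\big[(x,y)\in J_i(\mathcal E)\big]\,d\mathcal E .$$
Multiply by $w$, sum over pairs, and average over the other costs. □

We can now prove Theorem 1.

*Proof.* Take $w=q_i^2/\delta$ in (4). The integrand becomes $\sum_{J_i(\mathcal E)}q_i\le k_i$. Every switch has $\sum_iq_i^2\ge1$, so summing over $i$ gives
$$\mathbb E\sum_{\text{switches}}\frac1\delta\le2\phi(P+1)\sum_i\frac{k_i}{p_i}.$$
By Lemma 1 and Cauchy–Schwarz, $(N-1)^2\le P\sum_{\text{switches}}1/\delta$. Take expectations and apply Jensen's inequality. The second statement uses $P\le nk$ and $P+1\le2nk$. □

**Note:** Lemma 2 does not use the shape of the feasible set. Under arbitrary fixed side constraints, the same proof bounds the expected number of switches in an interval $I$ of shortages by $(2\phi P|I|\sum_ik_i/p_i)^{1/2}$.

### 7.2. Proof of Theorem 2

In Lemmas 3 and 4, $a$ is generic and $(x,y)$ is a switch at $\mathcal E$.

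**Lemma 3.** *Suppose $x+v$ and $y-v$ are allocations and $\theta=\langle p,v\rangle>0$. Then $\delta\le\theta$, with equality only if $v=y-x$.*

*Proof.* Expanding (1) gives
$$L_{\mathcal E}(x+v)+L_{\mathcal E}(y-v)-L_{\mathcal E}(x)-L_{\mathcal E}(y)=2\theta(\theta-\delta).$$
The left side is nonnegative, so $\delta\le\theta$. If equality holds, then $x+v$ is optimal and differs from $x$, so it equals $y$. □

Taking $v=e_j$ shows that $\delta\le p_j$ whenever $y_j>x_j$. In particular, $\delta\le1$.

Define the *depth* of consumer $i$ in the pair as
$$d_i=\min\{x_i,\ y_i,\ k_i-x_i,\ k_i-y_i\}.$$
By Lemma 2, each value of $d_i$ occurs at most twice in $J_i(\mathcal E)$, once from each end of $[0,k_i]$.

**Lemma 4.** *If $r\ge2$ consumers have depth at least an integer $D\ge0$, then $\delta\le r/(D+1)^{r-1}$.*

*Proof.* For $D=0$ use $\delta\le1$. For $D\ge1$ we use Dirichlet's pigeonhole argument. Consider the $(D+1)^r$ vectors with entries in $\{0,\dots,D\}$ on these consumers and zero elsewhere. Their inner products with $p$ lie in $[0,rD]$. So two of them have a difference $v\ne0$ with
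$$0\le\langle p,v\rangle\le\frac{rD}{(D+1)^r-1}\le\frac r{(D+1)^{r-1}}.$$
The vectors $x\pm v$ and $y-v$ are allocations, and genericity gives $\langle a,v\rangle\ne0$. If $\langle p,v\rangle=0$, one of $x\pm v$ would have smaller loss than $x$. Hence $\langle p,v\rangle>0$, and Lemma 3 applies. □

For $\lambda\in\mathbb R$, define the *reduced cost*
$$R_\lambda(x)=\sum_{\rho_i>\lambda}p_i(\rho_i-\lambda)x_i+\sum_{\rho_i<\lambda}p_i(\lambda-\rho_i)(k_i-x_i)\ \ge0 .$$
Up to terms independent of $x$, we have
$$\langle a,x\rangle=\lambda\mu(x)+R_\lambda(x),\qquad L_{t+\lambda/2}(x)=(\mu(x)-t)^2+R_\lambda(x). \tag{5}$$

**Lemma 5.** *Every shortage can be written as $\mathcal E=t+\lambda/2$ with*
$$\sum_{\rho_l<\lambda}k_lp_l\le t\le\sum_{\rho_l\le\lambda}k_lp_l .$$
*Every optimum $x$ at $\mathcal E$ then satisfies $(\mu(x)-t)^2+R_\lambda(x)\le\frac14$.*

*Proof.* The increasing function $\lambda\mapsto\lambda/2+\sum_{\rho_l\le\lambda}k_lp_l$ covers $\mathbb R$ once its jumps are filled in. This gives $t$ and $\lambda$. The allocations with $R_\lambda=0$ have values of $\mu$ running from the lower sum to the upper sum in steps of at most $1$. One of them is within $\frac12$ of $t$. Compare it with $x$ using (5). □

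**Lemma 6.** *For $i\ne j$ there is an interval $I_{ij}$, determined by the costs other than $c_i$, with $\mathbb E|I_{ij}|\le3k/p_0$ and the following property. If $J_i(\mathcal E)$ contains a pair with $d_j>\phi n$, then $\mathcal E\in I_{ij}$.*

*Proof.* Apply Lemma 5 with the value of $c_i$ for which that pair is a switch at $\mathcal E$. It gives $p_0|\rho_j-\lambda|\phi n\le\frac14$, so $|\rho_j-\lambda|\le h:=1/(4p_0\phi n)$. Therefore
$$\frac{\rho_j-h}2+\sum_{l\ne i:\ \rho_l<\rho_j-h}k_lp_l\ \le\ \mathcal E\ \le\ \frac{\rho_j+h}2+k+\sum_{l\ne i:\ \rho_l\le\rho_j+h}k_lp_l .$$
Let $I_{ij}$ be this interval. For $l\ne i,j$, the event $|\rho_l-\rho_j|\le h$ has probability at most $2h\phi$. Thus $\mathbb E|I_{ij}|\le h+2k+2h\phi nk\le3k/p_0$. □

We can now prove Theorem 2.

*Proof.* Call $\{i:q_i>0\}$ the *support* of a pair. Assign each pair to a consumer $i$ of least depth in its support, breaking ties by index. Put each pair in the first case below that applies. Both the assignment and the case depend only on the pair, so their indicator can serve as $w$ in (4). Let $U=\phi n^2k$.

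**Case 1: the support has one element.** Then $\delta\ge p_0$. There are at most $P/p_0\le U/p_0$ such switches.

**Case 2: $\delta\ge1/(\phi n)$.** There are at most $\phi nP\le U$ such switches.

**Case 3: $d_i\le\phi n$.** At most $2(\phi n+1)$ pairs in $J_i(\mathcal E)$ qualify, and each has $\delta<1/(\phi n)$. So the integrand in (4) is at most $4$. Summing over $i$ and using $P+1\le2nk$, the expected count is at most $16U/p_0$.

**Case 4: the support has at least three elements.** Lemma 4 gives $\delta\le3/(d_i+1)^2$. The integrand is at most $2\sum_{D\ge0}3/(D+1)^2=\pi^2$. The expected count is at most $40U/p_0$.

**Case 5: the support is $\{i,j\}$ and $d_j\ge d_i>\phi n$.** Lemma 4 gives $\delta\le2/(d_i+1)$. Fix $i$, $j$ and $\mathcal E$. We bound $\sum\delta/q_i$ over these pairs in $J_i(\mathcal E)$.

Pairs with $q_i>d_i+1$ have $\delta/q_i\le2/(d_i+1)^2$. Together they contribute at most $2\pi^2/3$.

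Group the remaining pairs by $(q,\delta)$, where $q=q_i$. We have $\delta=|qp_i+q'p_j|\le1$ for some integer $q'$. So each $q$ has at most $2/p_0+1\le3/p_0$ groups.

Within a group, the interval between $x_i$ and $y_i$ lies within distance $d_i+q\le2(d_i+1)\le4/\delta$ of an end of $[0,k_i]$. These intervals have length $q$ and disjoint interiors. So the group has at most $8/(q\delta)$ members and contributes at most $8/q^2$.

The integrand is therefore at most
$$\frac{2\pi^2}3+\frac3{p_0}\sum_{q\ge1}\frac8{q^2}\le\frac{50}{p_0}.$$
By Lemma 6, it vanishes outside $I_{ij}$. Summing (4) over $i$ and $j$ bounds the expected count by
$$n^2\cdot\frac{2\phi}{p_0}\cdot\frac{3k}{p_0}\cdot\frac{50}{p_0}=\frac{300U}{p_0^3}.$$

Adding the five cases gives $\mathbb EN\le1+358U/p_0^3\le360U/p_0^3$. □

**Note:** To justify the comparison in Section 1, we check that every optimum $x$ is Pareto optimal for maximizing $\mu$ and minimizing $\langle a+2p,\cdot\rangle$. For $\mathcal E\le0$ we have $x=0$, and this is clear. Otherwise $\lambda\ge0$ in Lemma 5. Suppose $y$ dominates $x$. Then $\theta=\mu(y)-\mu(x)$ is positive, since $\theta=0$ would contradict the optimality of $x$. By (5), $R_\lambda(y)-R_\lambda(x)\le-2\theta$, so $\theta\le\frac18$. As $|\mu(x)-t|\le\frac12$, we get $L_{\mathcal E}(y)-L_{\mathcal E}(x)\le\theta+\theta^2-2\theta<0$, a contradiction.

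### 7.3. Proof of Theorem 3

Let $M=\min\{\sqrt{\phi nk},\phi n\}$, so that $M\le nk=K$. Put $\kappa=2^{-19}$ and $s=\lfloor\kappa M\rfloor$. If $s<\max\{2^8,1/(1-p_0)\}$, then $M$ is bounded in terms of $p_0$. In that case take all $p_i=1$. Since $\delta\le1$, we get $N>K$, which suffices. Assume from now on that $s$ is at least this large, and put $\varepsilon=1/s$.

Give each consumer a type by an independent fair coin. Type A has $p_i=1-\varepsilon$, and type B has $p_i=1$. Independently of the types, draw the $\rho_i$ independently from $U[\varepsilon,\varepsilon+1/\phi]$. For each choice of types, $c_i=\rho_i-1+p_i$ lies in $[0,1]$, and the instance is $\phi$-smooth. So it is enough to bound $\mathbb EN$ on average over the types.

**Lemma 7.** *Almost surely, at most $K$ switches have $\delta\ne\varepsilon$.*

*Proof.* Let $|x|=\sum_ix_i$, and let $u(x)$ be the number of type A units in $x$. Then $\mu(x)=|x|-\varepsilon u(x)$ is a multiple of $\varepsilon$, so every switch has $\delta\ge\varepsilon$.

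Suppose a switch has $|y|\le|x|$. Then $u(y)<u(x)$, so some type A consumer has $y_i<x_i$. Since $\mu$ increases, some type B consumer has $y_j>x_j$. Lemma 3 with $v=e_j-e_i$ gives $\delta=\varepsilon$ and $y-x=v$.

Thus $|x|$ never decreases at a switch, and it increases whenever $\delta\ne\varepsilon$. □

We can now prove Theorem 3.

*Proof.* Relabel the consumers so that $\rho_1<\dots<\rho_n$, and put $T_r=\sum_{l\le r}kp_l$. Let $b=\lceil s/k\rceil$ and $\ell=2b-1$. Then $\ell\le2\kappa n+1\le n/4$. For $\ell<r\le n-\ell$, put $W_r=\rho_{r+\ell}-\rho_{r-\ell}$. The mean spacing of the order statistics is $1/(\phi(n+1))$, so
$$\mathbb E[sW_r]=\frac{2\ell s}{\phi(n+1)}\le4\Big(\frac{s^2}{\phi nk}+\frac s{\phi n}\Big)\le8\kappa .$$

Call $r$ *good* if all of the following hold:

- $sW_r\le16\kappa$;
- at least $b$ of the $\ell$ preceding consumers have type A;
- at least $b$ of the $\ell$ following consumers have type B.

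These three events are independent, and each has probability at least $\frac12$. Let $G$ be the union of the intervals $[T_{r-1},T_r]$ over good $r$. Each interval has length at least $k/2$, so
$$\mathbb E|G|\ge\frac n2\cdot\frac18\cdot\frac k2=\frac K{32}.$$

Take a good $r$ and $t\in[T_{r-1},T_r]$, and set $\lambda=\rho_r$. Some allocation with $R_\lambda=0$ has $\mu\in(t-1,t]$. Replacing a nearby preceding type A unit by a nearby following type B unit raises $\mu$ by $\varepsilon$ and raises $R_\lambda$ by at most $W_r$. At least $bk\ge s$ such replacements are available. After at most $s$ of them, we reach an allocation $z$ with
$$(\mu(z)-t)^2+R_\lambda(z)\le\varepsilon^2+16\kappa\le2^{-14}.$$
By (5), every optimum $x$ at shortage $t+\lambda/2$ has $|\mu(x)-t|\le2^{-7}$.

So every point of $G$ is within $2^{-7}$ of the value of $\mu$ at some optimal allocation. For each switch, the interval $[\mu(x),\mu(y)]$ therefore meets $G$ in measure at most $\min\{\delta,2^{-6}\}$. These intervals cover $[0,P]$, and Lemma 7 gives $|G|\le N\varepsilon+K/64$. Hence $\mathbb EN\ge Ks/64\ge\kappa KM/128$. □

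### 7.4. Proof of Proposition 1

*Proof.* Take $w=p_iq_i/\delta$ in (4). Since $|J_i(\mathcal E)|\le k_i$, the right side is at most $2\phi(P+1)k_i$. Every switch has $\sum_ip_iq_i/\delta\ge1$, so summing over $i$ gives the upper bound.

For the lower bound, make half the consumers *large*, with $p_i=1$ and $c_i\sim U[\frac12,1]$. Make the rest *small*, with $p_i=\varepsilon$ and $c_i\sim U[0,\frac12]$. Almost surely the costs are distinct and lie in the interiors of their ranges. Fix such costs, an integer $0\le m<K/2$, and the shortage interval $[m+\frac12,m+\frac34]$.

With only the large consumers present, (3) shows that their $m$ cheapest units form the unique optimum throughout this interval. The small consumers change each loss by $O(\varepsilon)$, uniformly on the interval. So for all sufficiently small $\varepsilon$, every optimum has this same large part.

For small $\varepsilon$, (3) also shows that no small unit is used at the left endpoint, and that all $K/2$ are used at the right endpoint. Each switch in between increases the allocation of some small consumer, so it has $\delta\le\varepsilon$ by Lemma 3. This gives at least $K/2$ switches for each of the $K/2$ values of $m$.

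Finally, choose $\varepsilon$ small enough that this argument applies with probability at least $\frac12$. □

### 7.5. Proof of Theorem 4

*Proof.* Let $\mathcal X$ be the set of allocations allowed by the current capacities. We show by induction that $\mathcal L$ represents an optimum over $\mathcal X$ for every real shortage. Since $s\le h+1$, the next set of allocations is $\mathcal X\cup(\mathcal X+se_i)$. Also
$$L_{\mathcal E}(x+se_i)=L_{\mathcal E-sp_i}(x)+sa_i .$$
So the merged list contains an optimum for each shortage, and keeping the lower hull preserves this.

Merging, and taking the hull of a sorted list, both need linear time. There are $\lceil\log_2(k_i+1)\rceil$ steps for consumer $i$. After each step, the current instance is $\phi$-smooth, with no more consumers and no larger capacities than the original. Its list therefore has expected length at most $B$.

To answer a query, use binary search on the slopes of the hull and follow the parent pointers. The list has at most $(k+1)^n$ entries, so both steps take $O(n\log(k+1))$ operations. □

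### 7.6. Proof of Theorem 5

We use the following theorem of Lueker (1998), in the form stated and reproved by da Cunha et al. (2022, Theorem 1).

**Lemma 8.** *There is a constant $C_0$ with the following property. Let $0<\eta<\frac13$, and take at least $C_0\log(1/\eta)$ independent $U[-1,1]$ variables. With probability at least $1-\eta$, every point of $[-1,1]$ is within $\eta$ of one of their subset sums.*

We can now prove Theorem 5.

*Proof.* **Upper bound.** Given the CPs and capacities, the instance is $3$-smooth. Separating the terms with $p_i<1/n$ gives
$$\mathbb E\sqrt{\sum_i1/p_i}\le\Big(n\int_{1/n}^1\frac{dp}p\Big)^{1/2}+n\int_0^{1/n}\frac{dp}{\sqrt p}=\sqrt{n\ln n}+2\sqrt n .$$
Now apply Theorem 1 with $k_i\le5$ and $P\le5n$.

**Lower bounds.** Let $n$ be large, and put $m=2\lceil C_0\log n\rceil$ and $\gamma=8m^2/n\le\frac16$. Condition on all the $\rho_i$ and $k_i$, and sort the consumers by $\rho_i$. Put $T_r=\sum_{l\le r}k_lp_l$.

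Call a consumer *central* if $\rho_i\in[\frac13,\frac23]$, an event of probability $\frac13$. Conditionally, the costs of the central consumers are independent $U[0,\frac13]$ variables, and their CPs satisfy $p_i=1-\rho_i+c_i\ge\frac13$.

With probability $1-o(1)$, there are at least $n/5$ ranks $r$ for which $r-m,\dots,r+m$ are all central. Over these ranks, the widths $W_r=\rho_{r+m}-\rho_{r-m}$ sum to at most $2m/3$. So at least $n/10$ of them have $W_r\le7m/n$.

Fix such a rank and set $\lambda=\rho_r$. The allocation that uses exactly the first $r$ consumers in full has $\mu=T_r$ and $R_\lambda=0$. For $1\le j\le m$, moving one unit from consumer $r-j$ to consumer $r+j$ adds at most $W_r$ to $R_\lambda$. It changes $\mu$ by $Z_j=c_{r+j}-c_{r-j}$, up to an error of at most $W_r$.

The $Z_j$ are independent, with density at least $\frac32$ on $[-\frac16,\frac16]$. Each is thus a mixture in which $U[-\frac16,\frac16]$ has weight $\frac12$. With probability at least $\frac12$, at least $m/2$ of them come from this component. Apply Lemma 8, scaled by $\frac16$, with $\eta=1/n$. With conditional probability at least $\frac14$, every $t\in[T_r-\frac16,T_r+\frac16]$ then admits an allocation $z$ with
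$$|\mu(z)-t|\le\gamma,\qquad R_\lambda(z)\le\gamma. \tag{6}$$
Let $G$ be the union of the disjoint intervals $[T_r-\frac16,T_r]$ over the ranks for which this happens. Then $\mathbb E|G|=\Omega(n)$.

For $t\in G$, (5) and (6) show that every minimizer $x$ of $L_{t+\lambda/2}$ has $|\mu(x)-t|\le\sqrt{2\gamma}$. Hence $N\ge|G|/(2\sqrt{2\gamma})$, and $\mathbb EN=\Omega(n^{3/2}/\log n)$.

For problem (2) at shortage $t\in G$, apply (6) at $t+\gamma$. The resulting $z$ is feasible and has $\mu(z)\le t+2\gamma$. By (5), every solution $x$ of (2) satisfies $\lambda(\mu(x)-t)\le2\lambda\gamma+\gamma$. Since $\lambda\ge\frac13$, this gives $t\le\mu(x)\le t+5\gamma$. Hence $\tilde N\ge|G|/(5\gamma)$, and $\mathbb E\tilde N=\Omega(n^2/\log^2n)$. □
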